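# The classical cost of a quantum example in distribution-free learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many classical examples are needed to replace one quantum example in realizable, distribution-free PAC learning, when the hypothesis class must stay the same. We obtain the following results.

1. **A general simulation.** A learner that reaches error $\varepsilon$ from $T\ge 1/(\eta\varepsilon)$ quantum examples can be made to reach error $(1+\eta)\varepsilon$ from $O(T\log^3(1/\varepsilon)/\eta^2)$ classical examples. The transformation is black-box and efficient. If we may output a majority of three hypotheses, then $O(T)$ classical examples give error $O(\varepsilon)$.

2. **The cube is necessary.** For fixed $\eta<1$, the factor $\log^3(1/\varepsilon)$ is optimal, even for proper multiclass learning.

3. **The slack is necessary.** For $\varepsilon=\Theta(1)$, the factor $\eta^{-2}$ is optimal up to $\log(1/\eta)$. In particular, some multiclass concept classes are properly learnable from $O(T)$ quantum examples but need $\Omega(T^2/\log T)$ classical examples at the same error and confidence.

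## 1 Introduction

Quantum learning theory asks what a learner gains from receiving its data in superposition. Under a fixed distribution the gain can be large, as with Fourier sampling [BJ99]. Under an arbitrary distribution, Arunachalam and de Wolf [AdW18] showed that quantum examples save only a constant factor for Boolean concept classes. They did so by proving a quantum lower bound that matches the classical upper bound in terms of VC dimension. This approach does not extend to learners with a prescribed hypothesis class or running time, whose sample complexity is not determined by that dimension.

Arunachalam, Grilo and Sundaram [AGS19, Section 5] met a related difficulty while proving that depth-2 threshold circuits are hard to learn. Their adversary could sample ciphertexts but could not prepare their superposition. It therefore drew a long list of classical examples and ran the quantum learner on the uniform superposition over that list. Any polynomial length was enough for their purpose. Read as a learning algorithm, their reduction suggests a quantitative question.

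> How many classical examples does it take to replace one quantum example, if we want to keep the learner's hypothesis class and nearly keep its error?

We show that, when a constant factor in the error is allowed, the answer is $\Theta(\log^3(1/\varepsilon))$.

### 1.1 Learning models

A *learning problem* consists of a finite set $Z$ of examples, a finite set $\mathcal H$ of hypotheses, a loss $\ell:\mathcal H\times Z\to[0,1]$, and a family of subsets of $Z$. A distribution $D$ on $Z$ is *realizable* if its support lies in one of these subsets. We write $\mathrm{err}_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$.

The main case is PAC learning of a concept class $\mathcal C$ by a hypothesis class $\mathcal H\supseteq\mathcal C$. Here the examples are pairs $(x,y)$, the subsets are the graphs of the concepts, and $\ell(h,(x,y))=\mathbf 1[h(x)\ne y]$. The labels need not be Boolean. The problem is *proper* if $\mathcal H=\mathcal C$.

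**Classical examples.** The learner receives independent draws from $D$. It *has error $\varepsilon$* if, for every realizable $D$, its output satisfies $\mathrm{err}_D(h)\le\varepsilon$ with probability at least $2/3$. Let $m_c(\varepsilon)$ be the least number of examples that suffices.

**Quantum examples.** The learner instead receives copies of $|D\rangle=\sum_z\sqrt{D(z)}\,|z\rangle$. Let $m_q(\varepsilon)$ be the least number of copies that suffices.

### 1.2 Related work

For unrestricted multiclass learners, quantum lower bounds appear in [MT23] and [Sen26, §10.30.63]. The latter matches the classical bound in [Pab26].

For proper learning, the quantum coupon collector [ABC+20] saves a logarithmic factor under the promise that the distribution is uniform on its support. Nayak and Sinha [NS24] showed that the worst-case Boolean proper lower bound $\Omega((d/\varepsilon)\log(1/\varepsilon))$ also holds for quantum examples. Neither paper compares the two models for every class.

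Other known advantages change the model. They use a state-preparation circuit and its inverse [SSG23], a generative task relative to an oracle [Che26], or the uniform distribution with error close to $1/2$ [Oli26]. Our quantum learners use only copies of $|D\rangle$ and succeed under every realizable distribution.

### 1.3 Our results

The table gives the number of classical examples needed per quantum example. The quantum learner has error $\varepsilon$.

| Output | Classical error | Always sufficient | Sometimes necessary |
|---|---|---|---|
| Same class $\mathcal H$ | $K\varepsilon$, fixed $K>1$ | $O(\log^3(1/\varepsilon))$ | $\Omega(\log^3(1/\varepsilon))$ |
| Proper | $K\varepsilon$, fixed $1<K<2$ | $O(\log^3(1/\varepsilon))$ | $\Omega(\log^3(1/\varepsilon))$ |
| Proper, $\varepsilon=\Theta(1)$ | $(1+\eta)\varepsilon$ | $O(\eta^{-2})$ | $\Omega(\eta^{-2}/\log(1/\eta))$ |
| Majority of three | $O(\varepsilon)$ | $O(1)$ | |

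#### 1.3.1 Quantum examples vs. classical examples

**Result 1** (Theorem 3.4). *For every learning problem, $0<\varepsilon<1/2$ and $0<\eta\le1$,*
$$m_c((1+\eta)\varepsilon)=O\Big(\big(m_q(\varepsilon)+\tfrac1{\eta\varepsilon}\big)\frac{\log^3(1/\varepsilon)}{\eta^2}\Big).$$

We start from the idea of [AGS19] and compare runs of the learner with and without the test point in the list. For a list of length $L$, the two inputs are at distance about $\sqrt{T/L}$. This comparison therefore needs $L\approx T/\varepsilon$ to preserve error $\varepsilon$.

We instead give some examples random weights with a heavy tail. The probability of a mistake on a point is an analytic function of that point's amplitude. The training error controls this function at positive amplitudes, and we use harmonic measure to extrapolate to amplitude zero.

Comparing runs with and without a point is the standard stability argument [BE02]. Analytic extrapolation has been used for other statistical problems, such as population recovery [PSW17].

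#### 1.3.2 Optimality of the factor $\log^3(1/\varepsilon)$

**Result 2** (Theorem 4.4). *There are PAC problems with $m_q(\varepsilon)=O(1/\varepsilon)$ and $m_c(K\varepsilon)=\Omega(\log^3(1/\varepsilon)/\varepsilon)$ for every fixed $K$. For $K<2$, proper problems achieve the same ratio.*

Suppose $D$ vanishes on half of $n$ points, and we want to name a point of small probability. With $T$ classical samples we cannot tell probability zero from probability about $1/T$. With $T$ quantum samples, we find a point of probability $O(1/(T\log^3 n))$. We apply to each point a test that rarely accepts, but whose acceptance probability falls very quickly as the amplitude becomes positive.

#### 1.3.3 Near-optimality of the factor $\eta^{-2}$

**Result 3** (Theorem 5.1). *There are proper PAC problems with $\varepsilon=\Theta(1)$ and $\eta\to0$ such that $m_q(\varepsilon)=O(\eta^{-2})$ and $m_c((1+\eta)\varepsilon)=\Omega(\eta^{-4}/\log(1/\eta))$.*

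The measurement here adapts Oliveira's correlation-biased sampler [Oli26] to unknown, non-uniform amplitudes.

Results 2 and 3 are unconditional and concern sample complexity. Their classes depend on the parameters and have large label sets.

### 1.4 Open questions

**Both factors at once.** We prove that the two factors in Result 1 are needed separately. Is their product needed, and what is the exact dependence on $\eta$?

**Boolean labels.** For Boolean classes and small $\varepsilon$, the lower bound of [AdW18] and empirical risk minimization limit the ratio $m_c(\varepsilon)/m_q(\varepsilon)$ to $O(\log(1/\varepsilon))$. Is this ratio attained?

### Organization

Section 2 collects our tools. Section 3 proves the simulation. Sections 4 and 5 prove the two separations.

## 2 Preliminaries

### 2.1 Notation and basic facts

We write $x^+=\max(x,0)$. For a nonzero $v:Z\to[0,\infty)$, the distribution proportional to $v$ is $D_v$. A learner using $T$ quantum examples is a POVM $\{\Pi_h\}_{h\in\mathcal H}$ on $T$ copies.

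**Harmonic measure** [Ran95]. If $\Phi$ is a holomorphic vector-valued function, then $\ln\|\Phi\|^2$ is subharmonic. Its value at a point of a half-disc is therefore at most its boundary average under the harmonic measure from that point.

Consider the half-disc $\{|y|<R,\ \mathrm{Im}\,y>0\}$ with $R\ge2$. Harmonic measure from $i$ gives the arc mass $\frac4\pi\arctan\frac1R$, and has density at most $1/(\pi(1+y^2))$ on the diameter. By Harnack's inequality, harmonic measure from any $y_0$ with $|y_0-i|\le1/2$ is at most three times the one from $i$.

**The Mecke equation** [LP17, Theorem 4.1]. Let $S$ be a Poisson process with finite intensity measure $\lambda$, viewed as a multiset. For $f\ge0$,
$$\mathbb E\sum_{p\in S}f(p,S-p)=\int\mathbb E f(p,S)\,d\lambda(p).$$

### 2.2 Coherent states

The coherent state of amplitude $\alpha\in\mathbb C$ is $|\alpha\rangle=e^{-|\alpha|^2/2}\sum_j\alpha^j|j\rangle/\sqrt{j!}$. We use three standard facts [WPG+12]. The use of coherent states in place of copies of a state follows [AL14].

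- Identify the symmetric subspace of $N$ copies with the $N$-photon subspace, with one mode per point $x$. If $N$ is Poisson with mean $\tau$, then $|D\rangle^{\otimes N}$ is, as a mixed state, $\bigotimes_x|e^{i\theta}\sqrt{\tau D(x)}\rangle$ for a uniformly random $\theta$.
- A beam splitter maps $|\sqrt2\alpha\rangle|0\rangle$ to $|\alpha\rangle|\alpha\rangle$.
- Heterodyne measurement of $|\alpha\rangle$ returns $\alpha+\xi$, where $\xi$ is a standard complex Gaussian. In particular, $\Pr[|\xi|>3]=e^{-9}$.

### 2.3 Avoidance problems

For $A\subseteq X$, let $c_A(x)=A$ if $x\in A$, and $c_A(x)=*$ otherwise. This is the labelling of the "first Cantor class" [DSS14].

Given families $\mathcal A\subseteq\mathcal B$ of subsets of $X$, *the problem $(\mathcal A,\mathcal B)$* is to PAC learn $\{c_A:A\in\mathcal A\}$ by $\{c_B:B\in\mathcal B\}$. In the associated *avoidance problem*, $D$ is a distribution on $X$ that vanishes on some $A\in\mathcal A$. The goal is to find $B\in\mathcal B$ of small mass $D(B)$.

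**Lemma 2.1.** *Suppose that $T$ copies of $|D\rangle$ solve avoidance with mass at most $\varepsilon-\gamma$ and probability $2/3$. Then $m_q(\varepsilon)\le\max(T,\lceil2/\gamma\rceil)$. Conversely, $m_c(\varepsilon)$ classical samples solve avoidance with mass at most $\varepsilon$ and probability $2/3$.*

**Proof.** Let $c_A$ be the target and $D$ the distribution on $X$. Measure the label of every quantum example. Any label other than $*$ reveals the target. If $D(A)>\gamma$, we see such a label with probability at least $1-e^{-2}$.

Suppose instead that $D(A)\le\gamma$ and all labels are $*$. We then hold copies of $|D'\rangle$, where $D'$ is $D$ conditioned on $X\setminus A$. Solve avoidance for $D'$ and output $c_B$. Its error is at most $D(A)+D'(B)$.

For the converse, if $D(A)=0$ then all labels are $*$, and the error of $c_B$ is exactly $D(B)$. ∎

## 3 Quantum examples vs. classical examples

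### 3.1 Extrapolating to amplitude zero

**Lemma 3.1.** *Let $k\ge2$. Let $\Phi$ be an entire vector-valued function with $\|\Phi(t)\|^2\le\exp((\mathrm{Im}\,t)^2/(256k^3))$, and put*
$$I=\int_1^{1+16k^2}\|\Phi(t)\|^2\,t^{-3/2}\,dt.$$
*Then $\|\Phi(t_0)\|^2\le32e\,I^{1-1/k}$ whenever $|t_0|\le1/2$.*

**Proof.** Let $F(y)=\|\Phi(1+y^2)\|^2$ and $y_0=i\sqrt{1-t_0}$. Then $F(y_0)=\|\Phi(t_0)\|^2$ and $|y_0-i|\le1/2$.

Take harmonic measure from $y_0$ in the half-disc of radius $4k$. The arc has mass $\omega\le1/k$, and $\ln F\le k$ on it. The part $\sigma$ on the diameter has mass $1-\omega\ge1/2$ and density at most $3/(\pi(1+y^2))$.

Put $\rho(y)=|y|/\sqrt{1+y^2}$. The substitutions $y=\tan s$ and $t=1+y^2$ give, respectively,
$$\int\ln(1/\rho)\,d\sigma\le3\ln2,\qquad\int\rho F\,d\sigma\le\tfrac3\pi I\le I.$$
By subharmonicity and Jensen's inequality,
$$\ln F(y_0)\le1+\int\ln(1/\rho)\,d\sigma+\int\ln(\rho F)\,d\sigma\le1+3\ln2+(1-\omega)\ln(2I).$$
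Hence $F(y_0)\le32e\,(I/2)^{1-\omega}$. Since $\|\Phi\|\le1$ on the real line, we have $I\le2$, and the claim follows. ∎

We apply this to the effect of adding weight to one example.

**Lemma 3.2.** *There is an absolute constant $C$ with the following property. Let $2\le k\le T$ and $w_*=1200k^4$. Let $v:Z\to[0,\infty)$ have total weight $V\ge1200k^3T$. For $z\in Z$ and an operator $0\preceq E\preceq\mathbb I$, define*
$$g(w)=\big\|E^{1/2}|D_{v+w\mathbf 1_z}\rangle^{\otimes T}\big\|^2,\qquad J=\int_1^{w_*}g(w)\,w^{-5/4}\,dw.$$
*Then, for all $0\le u\le1/64$,*
$$g(0)\le CJ^{1-1/k}\qquad\text{and}\qquad\big(\sqrt{g(0)}-\sqrt{g(u)}\big)^2\le CuJ^{1-1/k}.$$

**Proof.** Put $a=v(z)$ and $U=V-a$. If $U=0$, then $g$ is a constant at most $\min(1,J)$, and both claims hold. Otherwise
$$|D_{v+w\mathbf 1_z}\rangle=\cos(\theta_0+\theta(w))\,|e\rangle+\sin(\theta_0+\theta(w))\,|z\rangle,$$
where $|e\rangle$ is a fixed unit vector orthogonal to $|z\rangle$, $\theta_0=\arctan\sqrt{a/U}$, and
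$$\theta(w)=\int_0^w\frac{\sqrt U\,ds}{2(V+s)\sqrt{a+s}}.$$

For $0<w\le V$, the ratio $\theta(w)/\sqrt w$ lies between $q(w)/2$ and $q(w)$, where
$$q(w)=\frac{\sqrt U}{V}\cdot\frac1{\sqrt{1+a/w}+\sqrt{a/w}}.$$
The function $q$ is nondecreasing and at most $V^{-1/2}$. So $\theta(1)^2\le1/V$, and $t(w)=\theta(w)/\theta(1)$ satisfies
$$t(w)\le2\sqrt w\quad(w\le1),\qquad t(w)\ge\sqrt w/2\quad(1\le w\le w_*).$$
Concavity of $\theta$ also gives $t'(w)/t(w)\le1/w$.

For complex $t$, define
$$\Phi(t)=E^{1/2}\big(\cos(\theta_0+\theta(1)t)\,|e\rangle+\sin(\theta_0+\theta(1)t)\,|z\rangle\big)^{\otimes T}.$$
Then $g(w)=\|\Phi(t(w))\|^2$. For complex $s$ we have $|\cos s|^2+|\sin s|^2=\cosh(2\,\mathrm{Im}\,s)\le e^{2(\mathrm{Im}\,s)^2}$. Hence $\|\Phi(t)\|^2\le\exp(2T(\mathrm{Im}\,t)^2/V)$, and Lemma 3.1 applies. Since $t(w_*)\ge17k^2$,
$$I\le\int_1^{w_*}g(w)\,t(w)^{-1/2}\,\frac{t'(w)}{t(w)}\,dw\le\sqrt2\,J.$$

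Thus $\|\Phi\|^2=O(J^{1-1/k})$ on $|t|\le1/2$, which gives the first claim. Cauchy's estimate gives $\|\Phi'\|^2=O(J^{1-1/k})$ on $|t|\le1/4$. The second claim follows because $t(u)\le2\sqrt u\le1/4$. ∎

### 3.2 The simulation

Fix a learner $\{\Pi_h\}$ with error $\varepsilon$ that uses $T$ quantum examples. Let $\delta\le1/8$ be a sufficiently small absolute constant. By adding unused copies, assume $T\ge1/(\delta\eta\varepsilon)$. For a parameter $2\le k\le T$, set
$$W=2400k^3T,\qquad u=\delta^2\eta^2,\qquad\bar w=\frac{w}{1+w/k^3}.$$
Let $\nu$ be the measure on weights with an atom of mass $W/u$ at $u$, and density $\delta\eta W\,w^{-5/4}/\bar w$ on $[1,w_*]$.

The simulation has three steps.

1. Draw a Poisson process of weights with intensity $\nu$, and attach a fresh classical example to each weight. The result is a Poisson process $S$ of pairs $(z,w)$ with intensity $D\otimes\nu$.
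2. Let $v_S(z)$ be the total weight on $z$. Let $V_S=\sum_zv_S(z)$ and $D_S=D_{v_S}$. If $S$ is empty, let $D_S$ be any fixed realizable distribution.
3. Run the learner on $|D_S\rangle^{\otimes T}$ until it returns an $h$ with $\mathrm{err}_{D_S}(h)\le\varepsilon$. Output this $h$.

The distribution $D_S$ is realizable, so each run in step 3 is accepted with probability at least $2/3$. Given $S$, the probability of any output is therefore at most $3/2$ times its probability in a single run.

The sum of the weights equal to $u$ has mean $W$ and variance $Wu$. The sum of the other weights has mean
$$\delta\eta W\int_1^{w_*}\big(w^{-5/4}+w^{-1/4}/k^3\big)\,dw\le300\,\delta\eta W.$$
Chebyshev's and Markov's inequalities give
$$\Pr[V_S<W/2]\le1/T,\qquad\Pr[V_S>(1+\eta)W]=O(\delta).\tag{1}$$

Also $\mathbb E|S|=O(k^3T/\eta^2)$. Aborting when $|S|$ exceeds $1/\delta$ times its mean makes this a worst-case bound, and adds at most $\delta$ to the failure probability. We analyze the procedure without this abort.

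For the analysis, define the weighted training loss and a damping function:
$$R_S(h)=\sum_{(z,w)\in S}w\,\ell(h,z),\qquad\varphi(x)=\frac1{1+(x-(1+\eta)\varepsilon W)^+/k^3}.$$
If $V_S\le(1+\eta)W$, then every accepted $h$ has $\varphi(R_S(h))=1$.

Fix a set $\mathcal H_0\subseteq\mathcal H$, and put $\Gamma_S(h)=\mathbf 1[h\in\mathcal H_0]\,\varphi(R_S(h))$. Let $P=\mathbb E\,\Gamma_S(h)$, where $h$ comes from a single run on $|D_S\rangle^{\otimes T}$. Let $g_{S,z}$ and $J_{S,z}$ be as in Lemma 3.2, with
$$v=v_S,\qquad E=\sum_h\Gamma_S(h)\,\ell(h,z)\,\Pi_h.$$
Expectations of these two quantities are over $S$ and an independent $z\sim D$.

**Lemma 3.3.**
$$\frac{\mathbb E\,g_{S,z}(u)}{1+u}+\delta\eta\,\mathbb EJ_{S,z}\le(1+\eta)\varepsilon P+\frac1T.$$

**Proof.** Apply the Mecke equation to $f((z,w),S)=\bar w\,g_{S,z}(w)$. Removing a pair from $S$ and adding its weight back restores $D_S$, so
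$$\frac{W\bar u}{u}\,\mathbb E\,g_{S,z}(u)+\delta\eta W\,\mathbb EJ_{S,z}=\mathbb E\Big[\mathbf 1[h\in\mathcal H_0]\sum_{p=(z,w)\in S}\bar w\,\ell(h,z)\,\varphi(R_{S-p}(h))\Big].$$
On the right, $h$ comes from a single run on $|D_S\rangle^{\otimes T}$.

The function $\varphi$ is nonincreasing and satisfies $\varphi(x-w)\le(1+w/k^3)\varphi(x)$. The inner sum is therefore at most
$$R_S(h)\,\varphi(R_S(h))\le(1+\eta)\varepsilon W\varphi(R_S(h))+k^3.$$
Divide by $W$, and use $\bar u/u\ge1/(1+u)$ and $k^3/W\le1/T$. ∎

We can now prove Result 1.

**Theorem 3.4.** *Let $0<\varepsilon<1/2$ and $0<\eta\le1$. A learner with error $\varepsilon$ that uses $T$ quantum examples yields a learner with error $(1+\eta)\varepsilon$ and the same hypothesis class that uses*
$$O\Big(\big(T+\tfrac1{\eta\varepsilon}\big)\log^3(1/\varepsilon)/\eta^2\Big)$$
*classical examples.*

**Proof.** Run the simulation with $k=\lceil\log_2(1/\varepsilon)\rceil$, and take $\mathcal H_0=\{h:\mathrm{err}_D(h)>(1+4\eta)\varepsilon\}$. We drop the subscripts $S,z$. By definition,
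$$\mathbb E\,g(0)=\mathbb E[\Gamma_S(h)\,\mathrm{err}_D(h)]\ge(1+4\eta)\varepsilon P.$$

The choice of $k$ gives $J^{1-1/k}\le\varepsilon^{-1/k}(J+\varepsilon)\le2(J+\varepsilon)$. When $V_S\ge W/2$, Lemma 3.2 and the Cauchy–Schwarz inequality give
$$g(0)\le\Big(\sqrt{g(u)}+\sqrt{2Cu(J+\varepsilon)}\Big)^2\le(1+u+2C\delta\eta)\Big(\frac{g(u)}{1+u}+\delta\eta(J+\varepsilon)\Big).$$
For small $\delta$, the first factor is at most $1+\eta$. When $V_S<W/2$, we use $g(0)\le1$. Taking expectations and applying (1) and Lemma 3.3,
$$(1+4\eta)\varepsilon P\le(1+\eta)\Big((1+\eta)\varepsilon P+\frac1T+\delta\eta\varepsilon\Big)+\frac1T\le(1+3\eta)\varepsilon P+5\delta\eta\varepsilon.$$

Hence $P\le5\delta$. The simulation outputs a member of $\mathcal H_0$ with probability at most $\frac32P+\Pr[V_S>(1+\eta)W]=O(\delta)$. Choose $\delta$ small, and replace $\eta$ by $\eta/4$. ∎

The new learner is a quantum algorithm with classical input. It is efficient whenever the original learner and the evaluation of $\ell$ are efficient. Indeed, $|D_S\rangle$ is prepared from an explicit list. Preparing each copy to accuracy $o(1/T)$, and stopping after a large constant number of runs, changes the success probability by an arbitrarily small constant.

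### 3.3 Constant overhead from a majority of three

Majority votes are known to remove the logarithmic overhead of empirical risk minimization [Han16, AHLZ24]. They also remove ours.

**Theorem 3.5.** *Suppose a PAC learner, with any label set, has error $\varepsilon$ and uses $T$ quantum examples. Then $O(T+1/\varepsilon)$ classical examples suffice to output a majority of three of its hypotheses with error $O(\varepsilon)$.*

**Proof.** Take $k=2$, $\eta=1$ and $\mathcal H_0=\mathcal H$. Draw $S$ once, and perform step 3 three times independently. Let $\mathcal G$ be the event $W/2\le V_S\le2W$. By (1), it has probability $1-O(\delta)$.

Given $S\in\mathcal G$, each output errs on $z$ with probability at most $\frac32g_{S,z}(0)\le\frac32C\sqrt{J_{S,z}}$. The vote errs only if at least two outputs err, which has probability $O(J_{S,z})$. Lemma 3.3 gives $\mathbb EJ_{S,z}=O(\varepsilon)$, and Markov's inequality finishes the proof. ∎

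## 4 Optimality of the factor $\log^3(1/\varepsilon)$

### 4.1 Finding points of very small probability

We first construct the test that is applied to each point.

**Lemma 4.1.** *For every $k\ge1$ there is a single-mode vector $|f\rangle$ of norm at most $1$ with $\langle f|0\rangle=e^{-3k}$ such that, for all $r\ge0$ and $|\zeta|=1$,*
$$r\,|\langle f|\zeta r\rangle|\le e^{-3k}\big(k^{-3/2}+O(e^{2k}|\zeta-1|)\big).$$

**Proof.** Put $\Lambda=k^{3/2}$, and consider the entire function
$$f(\alpha)=\Big(\frac{\sin\sqrt{\Lambda\alpha}}{\sqrt{\Lambda\alpha}}\Big)^2=\sum_jf_j\alpha^j.$$
Its coefficients are real, $f(0)=1$, and $r|f(r)|\le1/\Lambda$ for $r\ge0$. The AM–GM inequality, applied to $|\alpha|^2/4$ and three copies of $2k/3$, gives
$$|f(\alpha)|\le e^{2\sqrt{\Lambda|\alpha|}}\le e^{2k+|\alpha|^2/4}.$$
Consequently
$$\sum_jf_j^2\,j!=\frac1\pi\int_{\mathbb C}|f(\alpha)|^2e^{-|\alpha|^2}\,d^2\alpha\le2e^{4k}\le e^{6k}.$$
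So $|f\rangle=e^{-3k}\sum_jf_j\sqrt{j!}\,|j\rangle$ has norm at most $1$, and $\langle f|\alpha\rangle=e^{-3k}f(\alpha)e^{-|\alpha|^2/2}$.

By Cauchy's estimate, $|f'|\le e^{2k+(r+1)^2/4}$ on the disc of radius $r$. Therefore
$$r|f(\zeta r)|e^{-r^2/2}\le\frac1\Lambda+|\zeta-1|\,e^{2k}\,r^2e^{(r+1)^2/4-r^2/2}.$$
The function $r^2e^{(r+1)^2/4-r^2/2}$ is bounded, which proves the lemma. ∎

**Theorem 4.2.** *Let $n$ be sufficiently large, $1\le d\le n^{1/5}$ and $T\ge200$. Let $D$ be a distribution on a finite set containing $[n]$, and suppose it vanishes on at least half of $[n]$. From $T$ copies of $|D\rangle$ one can find, with probability at least $0.9$, a set $B\subseteq[n]$ of size $d$ with*
$$D(B)=O\Big(\frac d{T\log^3n}\Big).$$

**Proof.** Put $\tau=T/4$, $\alpha_x=\sqrt{\tau D(x)}$ and $\beta=n^{-1/2}\sum_{x\in[n]}\alpha_x$. Use a Poisson number of copies with mean $2\tau$. This number exceeds $T$ with probability at most $0.01$.

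Discard the modes outside $[n]$, and pass the others through beam splitters. This gives two copies of $\bigotimes_{x\in[n]}|e^{i\theta}\alpha_x\rangle$ with the same unknown $\theta$.

Heterodyne the first copy, sum the outcomes, and divide by $\sqrt n$. The result is $Y=e^{i\theta}\beta+\xi$, with $\xi$ a standard complex Gaussian. Condition on $\theta$ and $Y$, and assume $|\xi|\le3$, which fails with probability $e^{-9}$.

*Case 1: $|Y|\le n^{1/4}$.* Output a uniformly random $d$-subset $B$. Since $\beta\le2n^{1/4}$, we have $\mathbb E\sum_{x\in B}\alpha_x\le2dn^{-1/4}$. So, with probability at least $0.98$,
$$\tau D(B)\le\Big(\sum_{x\in B}\alpha_x\Big)^2=O(d^2n^{-1/2})=O(d/\log^3n).$$

*Case 2: $|Y|>n^{1/4}$.* Rotate every mode of the second copy by the phase $\overline Y/|Y|$. Its state becomes $\bigotimes_x|\zeta\alpha_x\rangle$, where $|\zeta|=1$ and $|\zeta-1|\le2|\xi|/|Y|\le6n^{-1/4}$.

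Take $k=(\ln n)/20$, and measure each mode with $\{|f\rangle\langle f|,\ \mathbb I-|f\rangle\langle f|\}$. Let $B'$ be the set of modes that give the first outcome. Output a uniformly random $d$-subset $B$ of $B'$, and fail if $B'$ is too small.

Each point of probability zero enters $B'$ independently with probability $q=e^{-6k}=n^{-3/10}$. Hence $|B'|\ge nq/4\ge d$ with probability $1-o(1)$.

We have $e^{2k}|\zeta-1|=O(n^{-3/20})$. For large $n$, Lemma 4.1 therefore gives $\alpha_x^2\Pr[x\in B']\le4q/k^3$ for every $x$. Thus $\mathbb E\,D(B')\le4nq/(\tau k^3)$, and
$$\mathbb E\big[D(B)\,\mathbf 1[|B'|\ge nq/4]\big]\le\frac{16d}{\tau k^3}.$$
Markov's inequality gives the claimed bound except with probability $0.02+o(1)$. In both cases, the failure probabilities sum to less than $0.1$. ∎

The next lemma shows that classical samples cannot do this.

**Lemma 4.3.** *Let $n$ be even, $d\ge54$ and $0<p\le2/n$. Choose a uniformly random $A\subseteq[n]$ of size $n/2$. Let $D$ give mass $p$ to each point of $[n]\setminus A$, and spread its remaining mass uniformly over a fixed set disjoint from $[n]$. Given $L<1/(4p)$ samples, any algorithm finds a $d$-subset of $[n]$ of mass at most $pd/6$ with probability less than $2/3$.*

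**Proof.** Let $O$ be the set of observed points of $[n]$. Markov's inequality gives $\Pr[|O|>n/4]\le2Lp<1/2$.

Given the sample, $A$ is a uniformly random $(n/2)$-subset of $[n]\setminus O$. If $|O|\le n/4$, each point lies outside $A$ with probability at least $1/3$. For any output $B$, the count $|B\setminus A|$ is then a shifted hypergeometric variable with mean at least $d/3$ and variance at most $d/4$. It is at most $d/6$ with probability at most $9/d\le1/6$. ∎

### 4.2 The separations

We now state Result 2 formally.

**Theorem 4.4.**

1. *For every sufficiently small $\varepsilon$, there is a PAC problem with $m_q(\varepsilon)=O(1/\varepsilon)$ and $m_c(K\varepsilon)=\Omega(\log^3(1/\varepsilon)/(K\varepsilon))$ for all $1\le K\le\varepsilon^{-1/3}$.*
2. *Fix $1\le K<2$. For every sufficiently small $\varepsilon$, there is a proper PAC problem with $m_q(\varepsilon)=O(\log(1/\varepsilon)/\varepsilon)$ and $m_c(K\varepsilon)=\Omega(\log^4(1/\varepsilon)/\varepsilon)$.*

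**Proof.** In both parts, $n=2\lceil\varepsilon^{-1/2}\rceil$ and the domain is a disjoint union $[n]\sqcup Y$. By Lemma 2.1, it suffices to study avoidance.

*Part 1.* Let $|Y|=1$ and $d=\lceil\ln^3(1/\varepsilon)\rceil$. Let $\mathcal A$ consist of the subsets of $[n]$ of size $n/2$, and $\mathcal B$ of those of size at least $d$. Theorem 4.2 achieves mass $\varepsilon/2$ from $O(1/\varepsilon)$ copies. Lemma 4.3 with $p=6K\varepsilon/d$ gives $m_c(K\varepsilon)\ge d/(24K\varepsilon)$.

*Part 2.* Choose $\gamma>0$ with $2(1-5\gamma)>K$. Let $|Y|=\lceil1/((1-5\gamma)\varepsilon)\rceil+1$ and $d=\lceil\ln^4(1/\varepsilon)\rceil$. The family $\mathcal A=\mathcal B$ contains all sets of three types:

- (i) a subset of $[n]$ of size $n/2$;
- (ii) a $d$-subset of $[n]$ together with one point of $Y$;
- (iii) two points of $Y$.

The quantum algorithm first measures $O(\log(1/\varepsilon)/\varepsilon)$ copies. Call a singleton or pair in $Y$ *cheap* if its empirical mass is at most $(1-4\gamma)\varepsilon$. By Chernoff and union bounds, the following holds with probability at least $0.9$: every singleton or pair of mass at most $(1-5\gamma)\varepsilon$ is cheap, and every cheap one has mass at most $(1-3\gamma)\varepsilon$.

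If there is a cheap pair, output it. Such a pair exists whenever $D$ vanishes on a set of type (ii) or (iii). In that case one point of $Y$ has mass zero, and another has mass at most $1/(|Y|-1)$.

Otherwise $D$ vanishes on a set of type (i). There is a cheap singleton $\{y\}$, since some point of $Y$ has mass at most $1/|Y|$. Using $O(\log(1/\varepsilon)/\varepsilon)$ more copies, Theorem 4.2 finds a $d$-subset $B\subseteq[n]$ of mass at most $\gamma\varepsilon$. Output $B\cup\{y\}$. Altogether, the output has mass at most $(1-\gamma)\varepsilon$ with probability at least $0.8$.

For the lower bound, use the distribution of Lemma 4.3 with $p=6K\varepsilon/d$ and the remaining mass on $Y$. Then $D(Y)=1-o(1)$, so every set of type (iii) has mass $(2(1-5\gamma)-o(1))\varepsilon>K\varepsilon$. A successful output must therefore contain $d$ points of $[n]$ of total mass at most $K\varepsilon$. Again $m_c(K\varepsilon)\ge d/(24K\varepsilon)$. ∎

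## 5 Near-optimality of the factor $\eta^{-2}$

We finish with Result 3. In this section, implicit constants may depend on $r$.

**Theorem 5.1.** *Fix an integer $r\ge2$. For every sufficiently large integer $b$, there are a proper PAC problem and parameters $\varepsilon=\frac1{2r}-\Theta(b^{-1/2})$ and $\eta=\Theta(b^{-1/2})$ such that*
$$m_q(\varepsilon)=O(b)\qquad\text{and}\qquad m_c((1+\eta)\varepsilon)=\Omega(b^2/\log b).$$

### 5.1 The concept class

Take $N=rb^2$ indices, divided into $r$ *groups*. Each group consists of $b$ *blocks* of $b$ indices. The domain consists of the triples $(i,y,t)$, where $i$ is an index, $y\in\{\pm1\}$ and $t\in\{0,1\}$.

Fix a multiset $\Sigma\subseteq\{\pm1\}^b$ of size $b^{O(1)}$ whose coordinates are uniform and 4-wise independent [ABI86]. We may assume it is closed under negation. The family $\mathcal A=\mathcal B$ contains two kinds of sets.

- A *large* set omits exactly one of the four points at every index.
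- A *small* set has the form $B_{g,\sigma}=\{(i,-\sigma_i,t):i\in g,\ t\in\{0,1\}\}$. Here $g$ is a group, and the restriction of $\sigma\in\{\pm1\}^g$ to each block lies in $\Sigma$.

There are $b^{O(b)}$ small sets. Call a block or group *signed* if each of its indices $i$ has a sign $y_i$ such that $D$ vanishes on both points $(i,-y_i,t)$. If $D$ vanishes on any member of $\mathcal A$, then some group is signed.

The next measurement follows [Oli26]. Let $|u\rangle$ be the uniform unit vector on a block, and let $|\sigma\rangle=\sum_i\sigma_i|i\rangle$. Using the Hadamard basis for the $y$ and $t$ registers, define
$$|v_\sigma\rangle=|u\rangle|+\rangle|+\rangle+|\sigma\rangle|-\rangle|+\rangle.$$
The operators $|v_\sigma\rangle\langle v_\sigma|/|\Sigma|$, for $\sigma\in\Sigma$, sum to a projector. Complete them to a POVM. On the extra outcome, return a uniformly random $\sigma\in\Sigma$.

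**Lemma 5.2.** *Let $D'$ be a distribution on a signed block, with index marginal $(p_i)$. Apply this measurement to $|D'\rangle$, and put $G'=\sum_ip_i\sigma_iy_i$. Then*
$$\mathbb EG'\ge\frac1{2\sqrt b},\qquad\mathbb E\,G'^2\le5\sum_ip_i^2.$$

**Proof.** Let $a_i=\sum_t\sqrt{D'(i,y_i,t)}$, so that $\sqrt{p_i}\le a_i\le\sqrt{2p_i}$. Put $\beta=b^{-1/2}\sum_ia_i\le\sqrt2$. The outcome $\sigma$ has probability
$$\frac{(\beta+\sum_ia_i\sigma_iy_i)^2}{4|\Sigma|}.$$
The first and third moments of $\Sigma$ vanish, and the extra outcome contributes zero to the mean. Hence
$$\mathbb EG'=\frac\beta2\sum_ia_ip_i\ge\frac1{2\sqrt b}\Big(\sum_ip_i^{1/2}\Big)\Big(\sum_ip_i^{3/2}\Big)\ge\frac1{2\sqrt b},$$
where the last step is Cauchy–Schwarz.

Four-wise independence gives $\mathbb E_{\sigma\in\Sigma}\langle\sigma,x\rangle^2\langle\sigma,x'\rangle^2\le3\|x\|^2\|x'\|^2$. So the outcomes in $\Sigma$ contribute at most $\frac12(\beta^2+3\|a\|^2)\sum_ip_i^2\le4\sum_ip_i^2$ to the second moment. The extra outcome contributes at most $\sum_ip_i^2$. ∎

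### 5.2 The separation

**Proof of Theorem 5.1.** Set
$$\mu=\frac1{8r\sqrt b},\qquad\Delta=\frac{\mu}{80r},\qquad\varepsilon=\frac1{2r}-\frac\Delta2,\qquad\eta=\frac{\Delta}{4\varepsilon}.$$

*Quantum upper bound.* For each group $g$, we generate two candidates $B_{g,\sigma}$.

- The *random candidate* uses an independent uniform element of $\Sigma$ in each block.
- For the *measured candidate*, take a Poisson number of fresh copies with mean $4rb$, and measure the block of each. In every block of $g$ that is hit, apply the measurement of Lemma 5.2 to one copy. In the other blocks, use a uniform element of $\Sigma$. These choices are independent across blocks.

We claim that, with probability at least $3/32$, some candidate has mass at most $\frac1{2r}-\Delta$.

Suppose first that some group has mass at most $1/r-2\Delta$. The sets $B_{g,\sigma}$ and $B_{g,-\sigma}$ partition the points of that group. So its random candidate works with probability at least $1/2$.

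Otherwise every group has mass between $1/(2r)$ and $1/r+\mu/40$. Take a signed group $g$, and write $D(i)$ for the index marginal. Put
$$G=\sum_{i\in g}D(i)\sigma_iy_i,\qquad s^2=\sum_{i\in g}D(i)^2.$$
Since $D(B_{g,\sigma})=(D(g)-G)/2$, it suffices to have $G\ge\mu/20$. There are two cases.

- Suppose $s>\mu/10$. For the random candidate, $G$ is symmetric, $\mathbb EG^2=s^2$ and $\mathbb EG^4\le3s^4$. The Paley–Zygmund inequality gives $G\ge s/2$ with probability at least $3/32$.
- Suppose $s\le\mu/10$, and consider the measured candidate. A block of mass $p$ is missed with probability $e^{-4rbp}$, and $pe^{-4rbp}\le1/(4rb)$. So the blocks of $g$ that are hit have expected mass at least $1/(4r)$. Lemma 5.2 gives $\mathbb EG\ge\mu$ and $\mathrm{Var}\,G\le5s^2$. By Chebyshev's inequality, $G\ge\mu/2$ with probability at least $4/5$.

This proves the claim. Repeat the generation a large constant number of times. Estimate the mass of every candidate to within $\Delta/8$ from $O(\Delta^{-2})=O(b)$ fresh copies, and output the one with the smallest estimate.

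With probability at least $0.8$, this uses $O(b)$ copies and returns a set of mass at most $\frac1{2r}-\frac{3\Delta}4$. Lemma 2.1 with $\gamma=\Delta/4$ gives $m_q(\varepsilon)=O(b)$.

*Classical lower bound.* Choose the pairs $(y_i,t_i)$ independently and uniformly. Let $D$ be uniform on the $N$ points $(i,y_i,t_i)$, so that it vanishes on a large set. Suppose an algorithm receives $L\le cb^2/\log b$ samples, for a small constant $c>0$. We have
$$D(B_{g,\sigma})=\frac1{2r}-\frac1{2N}\sum_{i\in g}\sigma_iy_i.$$

Condition on the set of observed indices. By Hoeffding's inequality and a union bound, with probability at least $0.9$ these indices contribute at most $O(\sqrt{Lb\log b})$ to the sum, for all small sets simultaneously. Given the sample, the labels of the unobserved indices are uniform and independent of the output.

If the output is a small set, the unobserved indices contribute at most $4b$ with probability at least $0.9$. For small $c$ and large $b$, its mass is then at least
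$$\frac1{2r}-O\big(\sqrt{c/b}+1/b\big)>\frac1{2r}-\frac\Delta4=(1+\eta)\varepsilon.$$

If the output is a large set, each of the $(1-o(1))N$ unobserved indices independently contributes mass $1/N$ with probability $3/4$. Its mass exceeds $1/2$ with probability at least $0.9$.

So the algorithm succeeds with probability at most $0.2$, and Lemma 2.1 gives the lower bound. ∎
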